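# The Minimax Value of Predictions in Online Control of Linear Systems Without Unit-Circle Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a window of $W$ exact predictions reduces dynamic policy regret. The plant is a known stabilizable linear system without zeros on the unit circle, and the costs are smooth convex functions of its output. Disturbances are bounded and previewed with the costs, and the controller must keep its signals bounded. The benchmark is a sequence of affine disturbance-action policies with path length at most $P$. For large $T$, $1\le P\le T$ and $W\le T/8$, we find the minimax regret of every such plant up to constant factors.

Let $\nu$ be the plant's largest Wiener–Hopf index. For a scalar plant, this is the relative degree plus the number of non-minimum-phase zeros. If $W\le\nu$, the regret is $\Theta(\sqrt{TP})$, as it is without predictions. If $W>\nu$ and the range of the frequency response varies with frequency, the regret is $\Theta(\min\{P/W,T/W^2\})$. If $W>\nu$ and that range is fixed, the regret is $P$ times an explicit factor whose exponential decay is set by the non-minimum-phase zeros. The polynomial upper bound also holds for unpreviewed random disturbances with a known law. Regret linear in $P$ therefore needs neither strong convexity nor a window that grows with $T$.

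**Index Terms:** online control, dynamic policy regret, prediction window, non-minimum-phase zeros, Wiener–Hopf factorization.

## I. Introduction

Controllers for motion planning, active sensing and energy management often receive a reliable forecast of their objective over the next few steps. Longer forecasts are expensive. A designer therefore wants to know how long the forecast must be, and what each further step is worth.

Online control makes these questions precise through regret. Agarwal et al. [2] introduced disturbance-action controllers (DACs) and reduced control to online convex optimization (OCO) with memory. Without predictions, Zhao et al. [3] obtained regret $\tilde{\mathcal O}(\sqrt{T(1+P_T)})$ against DAC sequences of path length $P_T$.

Most guarantees with predictions assume strong convexity. Receding-horizon gradient methods [4], [5] and model predictive control [6], [7] then approach the offline optimum exponentially fast in $W$. Their bounds scale with $T$ or with the variation of the costs, which can be large even when the comparator is constant. For convex costs with a norm switching penalty, averaging gives the competitive ratio $1+\mathcal O(1/W)$ [8]. Optimistic learning gives constant static regret for linear costs with a logarithmic window [9]. Its dynamic extension [10] requires accurate predictions of gradients at the learner's own future decisions, which knowledge of the future costs does not by itself supply.

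Our starting point is the work of Jiang, Li and Xie [1]. They obtain regret $\tilde{\mathcal O}(1+P_T)$ for smooth, strongly convex costs with $W=\Theta(\log T)$, conditionally on an exponential decay of sensitivity. They leave general convex costs open. This raises three questions: when is regret linear in $P_T$ possible, what is the shortest sufficient window, and what does a longer window buy?

Our contributions are as follows.

- **An unconditional algorithm.** For smooth convex costs and any window exceeding a plant constant $\nu$, we obtain regret $\mathcal O(\min\{P_T/W,T/W^2\})$. The bounded disturbances may be previewed, or random with a known law. The algorithm is not tuned to $T$ or $P_T$.
- **The exact threshold.** For every plant without unit-circle zeros, a controller with bounded signals and $W\le\nu$ has worst-case regret $\Omega(\sqrt{TP})$ against affine DACs. In a scalar plant, each non-minimum-phase zero costs exactly one step of prediction.
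- **A classification above the threshold.** For these plants, with smooth costs and previewed disturbances, we prove matching bounds for large $T$, $1\le P\le T$ and $W\le T/8$. There are exactly two regimes, separated by whether the range of the frequency response varies. In the varying case, we also find the rate for Hölder-smooth and Lipschitz convex costs.

Several ingredients come from earlier work. Li, Chen and Li [5] used a finite-memory parameterization and pipelined one gradient iteration per controllability index of lookahead. Our factorization belongs to the theory of minimal bases and factorization indices [11], [12]. For scalar plants, $\nu$ is the preview used in zero-phase-error tracking [13], and truncated noncausal inverses are standard in preview tracking [14]. Learning an initialization online is an idea from meta-learning [15]. The new algorithmic step is to train the warm start on the displacement of the accelerated iterations, whose error bound contains a negative term that pays for the feedback delay.

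Section II gives the model and the algorithm. Section III proves the bounds, Section IV gives examples, and Section V concludes.

### A. Mathematical notations

The variable $\lambda$ represents the unit delay. A real rational matrix $X(\lambda)=\sum_{j\ge0}X_j\lambda^j$ is *stable* if it has no pole in $|\lambda|\le1$. It acts by $(Xv)_t=\sum_jX_jv_{t-j}$, and $\|X\|_1=\sum_j\|X_j\|$. The $i$th coordinate vector is $\mathbf e_i$. Constants in $\mathcal O$, $\lesssim$ and $\asymp$ may depend on the fixed problem data, but never on $T$, $P$, $W$ or the DAC memory $H$.

## II. Problem Description and Algorithm Design

Consider the known system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,\qquad x_1=0,$$
with convex costs $c_t(y_t)$ for $t=1,\dots,T$. The choice $y_t=(x_t,u_t)$ gives the costs of [1].

Fix $K$ such that $A_K=A-BK$ has spectral radius below one, and put $\tilde u_t=u_t+Kx_t$. Then
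$$y=y^0+G\tilde u,\qquad G(\lambda)=D+\lambda(C-DK)(I-\lambda A_K)^{-1}B,$$
where $y^0$ is the output under $\tilde u=0$. Let $r\ge1$ be the rank of $G$ over the rational functions.

The costs and the law of the disturbance process are fixed in advance, and $\|w_t\|\le\bar w$ for some $\bar w>0$. Set $w_t=0$ for $t\le0$ and $c_t=0$ for $t>T$. When choosing $u_t$, a controller with window $W\ge1$ knows $w_{1:t-1}$, the functions $c_{1:t+W-1}$, and the law of $w_{1:t+W-2}$.

For a deterministic sequence $w$, this means that the disturbances are *previewed*. For i.i.d. disturbances, it supplies the expected gradients assumed in [1].

**Definition II.1 (Affine DAC).** Let $\mathbf w_t=(1,w_{t-1},w_{t-2},\dots)$, and write
$$M\mathbf w_t=M^{[0]}+\sum_{i\ge1}M^{[i]}w_{t-i}.$$
Fix $\kappa_M>0$, $\gamma\in(0,1)$ and $1\le H\le\infty$. The class $\mathcal M$ consists of the parameters with $\|M^{[i]}\|_F\le\kappa_M(1-\gamma)^i$ for all $i$ and $M^{[i]}=0$ for $i>H$.

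For a suitable $\kappa_M$, this class contains the DACs of [1], which have zero offset $M^{[0]}$. A *comparator* is a deterministic sequence $M_t^*\in\mathcal M$ that plays $\tilde u_t^*=M_t^*\mathbf w_t$. With $M_0^*=0$, define
$$DR_T=\mathbb E\sum_{t=1}^T\big[c_t(y_t)-c_t(y_t^*)\big],\qquad P_T=\sum_{t=1}^T\|M_t^*-M_{t-1}^*\|_F.$$

A controller, possibly nonlinear and randomized, is *admissible* if it always keeps $\|\tilde u_t\|\le\bar u$, for a fixed constant $\bar u$. This keeps the state bounded and excludes cancelling a non-minimum-phase zero with an exponentially growing input. The minimax regret is
$$\mathfrak R(T,P,W)=\inf_{\text{admissible controllers}}\ \sup_{w,\ c,\ M^*:\,P_T\le P}DR_T.$$
The supremum is over deterministic disturbances and the costs of Assumption III.1 below. The controller may know $T$ and $P$.

### A. Exact Reduction to OCO with Memory

**Definition II.2 (Preview index).** Let $\mathcal S$ be the set of polynomial vectors of the form $Gq$ with $q$ stable. The preview index $\nu$ is the least $k$ such that $\mathcal S$ contains $r$ vectors of degree at most $k$ that are independent over the rational functions.

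**Proposition II.1.** There are a polynomial matrix $N$ with column degrees $\nu_1\le\dots\le\nu_r=\nu$ and stable matrices $Q,\Phi$ such that
$$GQ=N,\qquad G=N\Phi,\qquad \Phi Q=I_r. \tag{1}$$
Moreover, $\tilde N(\mu)=N(1/\mu)\operatorname{diag}(\mu^{\nu_i})$ has rank $r$ for $|\mu|<1$.

*Proof.* The set $\mathcal S$ is a submodule of a free $\mathbb R[\lambda]$-module, so it is free. It contains the columns of $\det(I-\lambda A_K)G$, so its rank is $r$. Let $N$ be a basis with the smallest sum of degrees. Then $N=GQ$ with $Q$ stable. Expanding $\det(I-\lambda A_K)G$ in this basis gives $G=N\Phi$ with $\Phi$ stable. Finally, $N=N\Phi Q$ gives $\Phi Q=I$.

Suppose that $\tilde N(0)h=0$ for a real $h\neq0$, and let $i$ be the last index with $h_i\ne0$. Replacing column $i$ by $\sum_{j\le i}h_j\lambda^{\nu_i-\nu_j}N\mathbf e_j$ gives a basis with a smaller degree sum, a contradiction. Thus $\tilde N(0)$ has rank $r$. It follows that $\deg(Nh)=\max_i(\nu_i+\deg h_i)$ for polynomial vectors $h$. Any $r$ independent elements of $\mathcal S$ include one with $h_r\ne0$, so $\nu_r=\nu$.

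Suppose that $N(\lambda_0)h=0$ with $|\lambda_0|>1$ and $0\ne h\in\mathbb C^r$. Then
$$Nh/(\lambda-\lambda_0)=GQh/(\lambda-\lambda_0)$$
is a polynomial vector whose coefficientwise real and imaginary parts lie in $\mathcal S$. Since $N$ is a basis, $h/(\lambda-\lambda_0)$ would be a polynomial, which is impossible. ∎

Applying $\tilde u=Qv$ produces $y=y^0+Nv$. The costs then have memory $\nu$ in the variable $v$, with no truncation error. We parameterize $v_t=V_t\mathbf w_t$.

Choose $\theta\in(0,1)$ with $\theta^2\ge1-\gamma$ and $\kappa_\Phi:=\sum_j\|\Phi_j\|\theta^{-2j}<\infty$. Define
$$\mathcal V=\{V:\|V^{[i]}\|_F\le\kappa_M\kappa_\Phi\theta^{2i}\ \ \forall i\ge0\},\qquad \|V\|_\theta^2=\sum_i\theta^{-i}\|V^{[i]}\|_F^2.$$
Inner products and gradients of parameters refer to this norm, with $\|\mathbf V\|_\theta^2=\sum_t\|V_t\|_\theta^2$ for sequences. The projection $\Pi$ onto $\mathcal V$ rescales each block separately.

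Put $\chi=\max\{1,\bar w\}/\sqrt{1-\theta}$ and $\Delta=2\kappa_M\kappa_\Phi/\sqrt{1-\theta^2}$. Cauchy–Schwarz gives $\|V\mathbf w_t\|\le\chi\|V\|_\theta$. For $X,U,U'\in\mathcal V$, we also have
$$\|X-U\|_\theta\le\Delta,\qquad \|X-U\|_\theta^2-\|X-U'\|_\theta^2\le2\Delta\|U-U'\|_F. \tag{2}$$
Indeed, the last difference is at most $4\kappa_M\kappa_\Phi\sum_i\theta^i\|(U-U')^{[i]}\|_F$.

With $V_t=0$ for $t\le0$, the expected total cost is
$$F(\mathbf V)=\sum_{t=1}^Tf_t(V_{t-\nu:t}),\qquad f_t=\mathbb E\,c_t\Big(y_t^0+\sum_{j=0}^\nu N_jV_{t-j}\mathbf w_{t-j}\Big).$$
At time $t$, the controller knows $f_1,\dots,f_{t+W-1}$.

**Proposition II.2.** The function $F$ is convex. If the costs are $l$-smooth, then $F$ is $\Lambda$-smooth with $\Lambda=l\chi^2\|N\|_1^2$. Every comparator has expected cost $F(\mathbf V^*)$ for some $\mathbf V^*\in\mathcal V^T$ satisfying
$$\sum_{t=1}^T\|V_t^*-V_{t-1}^*\|_F\le\kappa_\Phi P_T.$$

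*Proof.* For every disturbance sequence, the map $\mathbf V\mapsto y-y^0$ is linear. By Young's inequality, its norm is at most $\chi\|N\|_1$. This proves the first two claims.

Let $\mathsf SM=(M^{[0]},0,M^{[1]},M^{[2]},\dots)$. Then $M\mathbf w_{t-1}=(\mathsf SM)\mathbf w_t$ and $\|\mathsf SM\|_F=\|M\|_F$. Set
$$V_t^*=\sum_{j\ge0}\Phi_j\,\mathsf S^jM_{t-j}^*,$$
with $M_s^*=0$ for $s\le0$. Then $V_t^*\mathbf w_t=(\Phi\tilde u^*)_t$, so by (1) the output is $y^*$. Block $i$ has norm at most $\kappa_M\sum_j\|\Phi_j\|\theta^{2(i-j)}$, so $V_t^*\in\mathcal V$. Taking differences in $t$ and summing gives the path-length bound. ∎

### B. Online Optimization with Prediction

Suppose that the costs are $l$-smooth and $W>\nu\ge1$. Put $k=\lfloor(W-1)/\nu\rfloor$ and $d=k\nu$.

From a warm start $\mathbf V^0=\mathbf Z^0=\mathbf R$, we run $k$ iterations of a standard accelerated method [16]:
$$
\begin{aligned}
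\mathbf Y^i&=\tfrac{i-1}{i+1}\mathbf V^{i-1}+\tfrac2{i+1}\mathbf Z^{i-1},\\
\mathbf Z^i&=\Pi\big[\mathbf Z^{i-1}-\tfrac{i}{2\Lambda}\nabla F(\mathbf Y^i)\big],\\
\mathbf V^i&=\tfrac{i-1}{i+1}\mathbf V^{i-1}+\tfrac2{i+1}\mathbf Z^i.
\end{aligned} \tag{3}
$$
The warm start follows delayed online gradient descent:
$$R_1=\dots=R_{d+1}=0,\qquad R_{t+d+1}=\Pi[R_{t+d}-\eta g_t]. \tag{4}$$
Its feedback is the displacement $g_t=R_t-Z_t^k$, and its step size is $\eta=1/(2d+1)$.

### C. Predictive Control Algorithm

The partial gradient $\nabla_tF$ involves only $V_{t-\nu:t+\nu}$ and $f_{t:t+\nu}$. By induction, $V_t^i$ and $Z_t^i$ depend only on $R_s$ and $f_s$ with $s\le t+i\nu$. Hence (3) and (4) form a well-defined recursion. Since $d\le W-1$, it can be run online.

> **Algorithm 1: Accelerated predictive control with a learned warm start**
>
> Set $R_1=\dots=R_{d+1}=0$. For $t=1-d,\dots,T$:
>
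> 1. For $i=1,\dots,k$, let $s=t+(k-i)\nu$. If $1\le s\le T$, compute $Z_s^i$ and $V_s^i$ by (3).
> 2. If $t\ge1$, set $v_t=V_t^k\mathbf w_t$ and apply $u_t=-Kx_t+(Qv)_t$.
> 3. If $t\ge1$, set $R_{t+d+1}=\Pi\big[R_{t+d}+(Z_t^k-R_t)/(2d+1)\big]$.

**Remark II.1.** Each step evaluates $k$ partial gradients, and every iterate has finitely many nonzero blocks. Since $\|\tilde u_t\|\le\|Q\|_1\chi\Delta$, the controller is admissible once $\bar u$ is a large enough constant. It need not belong to the comparator class.

## III. Policy Regret Analysis

We first state the assumptions, then prove the upper and lower bounds, and finally combine them.

**Assumption III.1.** There are $l>0$ and $\alpha\in[0,1]$ such that every $c_t$ is convex and
$$\|\nabla c_t(0)\|\le l,\qquad \|\nabla c_t(y)-\nabla c_t(y')\|\le l\|y-y'\|^\alpha.$$
The case $\alpha=1$ is that of smooth costs. For $\alpha=0$, the inequalities apply to all subgradients and describe Lipschitz costs.

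**Assumption III.2.** The matrix $G(\lambda)$ has rank $r$ whenever $|\lambda|=1$.

For $|\lambda|=1$, let $\Gamma(\lambda)$ be the complex range of $G(\lambda)$. The plant has *fixed range* if $\Gamma$ is constant, and *varying range* otherwise. A *non-minimum-phase zero* is a number $z$ with $1<|z|<\infty$ and $\operatorname{rank}G(1/z)<r$.

The first two lemmas are standard estimates [16]–[18], proved here in the forms we need.

**Lemma III.1.** Let $F$ be convex and $\Lambda$-smooth. For all $\mathbf R,\mathbf U\in\mathcal V^T$, the iterates (3) satisfy
$$F(\mathbf V^k)-F(\mathbf U)\le\frac{2\Lambda}{k(k+1)}\Big(\|\mathbf R-\mathbf U\|_\theta^2-\|\mathbf Z^k-\mathbf U\|_\theta^2\Big).$$

*Proof.* Let $a_i=i/(2\Lambda)$ and $\bar a_i=i(i+1)/(4\Lambda)$. Then $\bar a_i=\bar a_{i-1}+a_i$ and $\Lambda a_i^2\le\bar a_i$. Let $\ell\le F$ be the tangent of $F$ at $\mathbf Y^i$. Since $\mathbf V^i-\mathbf Y^i=(a_i/\bar a_i)(\mathbf Z^i-\mathbf Z^{i-1})$, smoothness gives
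$$\bar a_iF(\mathbf V^i)\le\bar a_{i-1}\ell(\mathbf V^{i-1})+a_i\ell(\mathbf Z^i)+\tfrac12\|\mathbf Z^i-\mathbf Z^{i-1}\|_\theta^2.$$
The point $\mathbf Z^i$ minimizes $a_i\ell+\frac12\|\cdot-\mathbf Z^{i-1}\|_\theta^2$ over $\mathcal V^T$. The last two terms are therefore at most
$$a_i\ell(\mathbf U)+\tfrac12\|\mathbf Z^{i-1}-\mathbf U\|_\theta^2-\tfrac12\|\mathbf Z^i-\mathbf U\|_\theta^2.$$
Use $\ell\le F$ and sum over $i$. ∎

**Lemma III.2.** For any $d\ge0$, $\eta>0$, vectors $g_t$, and $U_t\in\mathcal V$ with $U_0=0$, the recursion (4) satisfies
$$\sum_{t=1}^T\langle g_t,R_t-U_t\rangle\le\frac\Delta\eta\sum_{t=1}^T\|U_t-U_{t-1}\|_F+\eta\big(d+\tfrac12\big)\sum_{t=1}^T\|g_t\|_\theta^2.$$

*Proof.* Put $X_t=R_{t+d}$. Nonexpansiveness of $\Pi$ gives
$$\langle g_t,X_t-U_t\rangle\le\frac{\|X_t-U_t\|_\theta^2-\|X_{t+1}-U_t\|_\theta^2}{2\eta}+\frac\eta2\|g_t\|_\theta^2.$$
Since $X_1=U_0$, inequality (2) bounds the sum of the numerators by $2\Delta\sum_t\|U_t-U_{t-1}\|_F$.

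Also $\|R_t-X_t\|_\theta\le\eta\sum_{j=1}^d\|g_{t-j}\|_\theta$, with $g_s=0$ for $s\le0$. Replacing $X_t$ by $R_t$ thus adds at most $\eta d\sum_t\|g_t\|_\theta^2$. ∎

**Theorem III.1.** Let the costs be convex and $l$-smooth, and let $W>\nu\ge1$. For every disturbance law and every comparator, Algorithm 1 satisfies
$$DR_T\le4\Lambda\nu^2\min\Big\{\frac{3\kappa_\Phi\Delta P_T}{W},\ \frac{\Delta^2T}{W^2}\Big\}.$$
Assumption III.2 is not needed.

*Proof.* With $g_t=R_t-Z_t^k$,
$$\|\mathbf R-\mathbf V^*\|_\theta^2-\|\mathbf Z^k-\mathbf V^*\|_\theta^2=2\sum_t\langle g_t,R_t-V_t^*\rangle-\sum_t\|g_t\|_\theta^2.$$
For $\eta=1/(2d+1)$, the negative sum cancels the last term of Lemma III.2. The expression is therefore at most $2(2d+1)\Delta\kappa_\Phi P_T$. By (2), it is also at most $T\Delta^2$.

Apply Lemma III.1. Since $(k+1)\nu\ge W$, we have
$$\frac{2d+1}{k(k+1)}\le\frac{3\nu^2}{W},\qquad \frac1{k(k+1)}\le\frac{2\nu^2}{W^2}.$$
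These give the claim. ∎

For the remaining results, write
$$\varepsilon=\min\{P/(TW),\ W^{-2}\}.$$

**Proposition III.1.** Under Assumption III.1, for every disturbance law, the following bounds are achievable against all comparators with $P_T\le P$:

(a) $DR_T\lesssim\sqrt{TP}$, without predictions;

(b) $DR_T\lesssim T\varepsilon^{(1+\alpha)/2}$, if $W>\nu\ge1$.

*Proof.* (a) Play $V_t=R_t$, and run (4) with $d=\nu$ and $g_t=\nabla_tF(\mathbf R)$. For $\alpha=0$, use a fixed measurable choice of subgradients of the costs. The vector $g_t$ is available after time $t+\nu$, as (4) requires. It is bounded because the outputs are bounded. Convexity and Lemma III.2 with $\eta=\sqrt{P/T}$ give the claim.

(b) Let $c_t^\mu(y)=\mathbb E\,c_t(y+\mu\xi)$, where $\xi$ is a standard Gaussian vector. This function is convex, and $0\le c_t^\mu-c_t\lesssim\mu^{1+\alpha}$. Its Hessian
$$\mu^{-1}\mathbb E\big[(\nabla c_t(y+\mu\xi)-\nabla c_t(y))\xi^\top\big]$$
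has norm $\mathcal O(\mu^{\alpha-1})$. Running Algorithm 1 on the smoothed costs gives $DR_T\lesssim\mu^{\alpha-1}T\varepsilon+T\mu^{1+\alpha}$. Take $\mu=\sqrt\varepsilon$. ∎

The next lemma recovers $v_t$ from present and future outputs. It underlies the fixed-range upper bound and all the lower bounds.

**Lemma III.3.** Under Assumption III.2, there is a stable $L(\mu)=\sum_jL_j\mu^j$ such that $L(1/\lambda)N(\lambda)=I$ and $\mathbf e_r^\top L_j=0$ for $j<\nu$. In particular, every finitely supported $v$ satisfies
$$v_t=\sum_{j\ge0}L_j(Nv)_{t+j}. \tag{5}$$

Suppose also that the range is fixed, and let the columns of $E$ be a real orthonormal basis of it. Then we may take $L(\mu)=(E^\top N(1/\mu))^{-1}E^\top$, so that $N(\lambda)L(1/\lambda)=EE^\top$. The tails
$$\tau_W=\sum_{j\ge W}\|L_j\|$$
satisfy $\tau_W^2\asymp\sum_{j\ge W}\|L_j\|_F^2$. If there are no non-minimum-phase zeros, then $\tau_W=0$ for large $W$. Otherwise
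$$\tau_W\asymp W^{m-1}z_*^{-W}, \tag{6}$$
where $z_*$ is the least modulus of such a zero and $m$ is the largest order of a pole of $L$ with that modulus.

*Proof.* By (1), $G$ and $N$ have the same range on the closed unit disk. With Proposition II.1 and Assumption III.2, this shows that $\tilde N$ has rank $r$ on that disk. The greatest common divisor $g$ of its maximal minors therefore has no zero there.

Bézout's identity and the adjugates of the square submatrices give a polynomial matrix $X$ with $X\tilde N=gI$. Take $L=\operatorname{diag}(\mu^{\nu_i})X/g$.

For a fixed range, $N=EE^\top N$, and replacing $L$ by $LEE^\top$ gives the stated formula. Its poles are exactly the non-minimum-phase zeros. The shifted sequences $(L_{W+j})_{j\ge0}$ lie in one finite-dimensional space, on which the $\ell^1$ and $\ell^2$ norms are equivalent.

For large $j$, partial fractions give $L_j=\sum_zp_z(j)z^{-j}$, where $\deg p_z$ is one less than the order of the pole $z$. In the basis $j^iz^{-j}$, the largest coefficient of the $W$th shift has order $W^{m-1}z_*^{-W}$. Equivalence of norms gives (6). ∎

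**Remark III.1.** Under Assumption III.2, the identity $G=\tilde N(1/\lambda)\operatorname{diag}(\lambda^{\nu_i})\Phi$ is a Wiener–Hopf factorization. Thus $\nu$ is the largest partial index of $G$.

**Proposition III.2 (Fixed range).** Let Assumptions III.1 and III.2 hold with $\alpha=1$. Suppose that the range is fixed, the disturbances are previewed, and $\nu<W\le T$. For large enough $\bar u$, the minimax regret is $\mathcal O(P\tau_W^2+W\tau_T)$.

*Proof.* Put $\kappa=\|N\|_1\tau_W$. If $\kappa>1/4$, then $\nu\ge1$ and Theorem III.1 suffices. Assume $\kappa\le1/4$, and set $\beta=2l\kappa^2$. If $\kappa=0$, use an arbitrarily small $\beta>0$ instead.

*Step 1: corrections.* Let $\bar y$ be the output generated by the warm start $R_t\mathbf w_t$. Choose a constant $\bar\delta$ such that outputs generated by any two sequences in $\mathcal V^T$ differ by at most $\bar\delta/2$ at each time. Let $\mathcal B$ be the ball of radius $\bar\delta$ about the origin in $\operatorname{range}E$. Let $\mathcal L_s$ stack the matrices $L_{s-t}$ for $t=1-\nu,\dots,0$.

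For a multiplier $\pi$ chosen below, define
$$\delta_t=\arg\min_{\delta\in\mathcal B}\Big\{c_t(\bar y_t+\delta)+\frac\beta2\|\delta\|^2+\langle\pi,\mathcal L_t\delta\rangle\Big\} \tag{7}$$
for $1\le t\le T$, and $\delta_t=0$ otherwise. Update $R$ by (4), with $d=\nu$, $1/\eta=(2\nu+1)\chi^2\|N\|_1^2$, and $g_t$ defined by
$$\langle g_t,V\rangle=-\Big\langle\sum_jN_j^\top\delta_{t+j},\,V\mathbf w_t\Big\rangle.$$
Then $\delta_t$ depends only on $\pi$, $c_{1:t}$ and $w_{1:t-1}$, and it is continuous in $\pi$. Since $\sum_t\|g_t\|_\theta^2\le\chi^2\|N\|_1^2\sum_t\|\delta_t\|^2$, Lemma III.2 gives
$$\sum_t\langle\delta_t,y_t^*-\bar y_t\rangle=\sum_t\langle g_t,R_t-V_t^*\rangle\le\mathcal O(P)+\frac12\sum_t\|\delta_t\|^2. \tag{8}$$

*Step 2: the multiplier.* The controller cannot act before time $1$, and $\pi$ accounts for this constraint. Let $\mathcal P_W$ be the span of the ranges of $\mathcal L_1,\dots,\mathcal L_W$. These subspaces increase and then stabilize. Hence $\sum_{s\le W}\|\mathcal L_s^\top\pi\|\ge c\|\pi\|$ on $\mathcal P_W$, with $c>0$ independent of $W$.

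Put $\Psi(\pi)=\sum_{s\le W}\mathcal L_s\delta_s\in\mathcal P_W$. The first two terms of (7) have bounded oscillation on $\mathcal B$, and $\mathcal L_s^\top\pi\in\operatorname{range}E$. Comparing $\delta_s$ with a minimizer of the linear term gives
$$\langle\pi,\Psi(\pi)\rangle\le-c\bar\delta\|\pi\|+\mathcal O(W).$$
This is negative on a sphere of radius $\mathcal O(W)$ in $\mathcal P_W$. By Brouwer's theorem, $\Psi$ has a zero with $\|\pi\|=\mathcal O(W)$. Choose this $\pi$, which uses only information available at time $1$.

*Step 3: implementation.* Apply $\tilde u=Qv$ with
$$v_t=R_t\mathbf w_t+\sum_{j<W}L_j\delta_{t+j}\qquad(t\ge1).$$
This signal is bounded and known at time $t$.

The untruncated signal $\sum_{j\ge0}L_j\delta_{t+j}$, applied at all integer times, would produce exactly $\delta$. For $t\ge1-\nu$, it differs from the applied correction by at most $\sum_{j\ge W}\|L_j\|\|\delta_{t+j}\|$. For $t\le0$, this uses $\Psi(\pi)=0$. Thus $y_t=\bar y_t+\delta_t-e_t$, where $e_t\in\operatorname{range}E$ and
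$$\|e_t\|\le\kappa\bar\delta,\qquad\sum_t\|e_t\|^2\le\kappa^2\sum_t\|\delta_t\|^2.$$

*Step 4: regret.* The point $\delta_t'=y_t^*-\bar y_t+e_t$ lies in $\mathcal B$, and $\delta_t-\delta_t'=y_t-y_t^*$. Use convexity and smoothness at $\bar y_t+\delta_t$, followed by optimality in (7):
$$
\begin{aligned}
c_t(y_t)-c_t(y_t^*)&\le\langle\nabla c_t(\bar y_t+\delta_t),\delta_t-\delta_t'\rangle+\tfrac l2\|e_t\|^2\\
&\le\beta\langle\delta_t,y_t^*-\bar y_t+e_t-\delta_t\rangle+\tfrac l2\|e_t\|^2-\langle\pi,\mathcal L_t(y_t-y_t^*)\rangle.
\end{aligned}
$$
After summation, the terms containing $e$ contribute at most $\frac\beta2\sum_t\|\delta_t\|^2$. By (8), all terms except the last therefore sum to at most $\mathcal O(\beta P)$.

Let $v^*=\Phi\tilde u^*$. Extend $v-v^*$ by zero outside $[1,T]$, and apply (5) at times $1-\nu,\dots,0$. This gives $\sum_{t\ge1}\mathcal L_t(N(v-v^*))_t=0$. The terms with $t>T$ total $\mathcal O(\tau_T)$, so the multiplier contributes $\mathcal O(W\tau_T)$. ∎

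We now turn to lower bounds. **Throughout them, Assumptions III.1 and III.2 hold, $1\le P\le T$, $W\le T/8$, and $T$ is large.** We use random costs and average over them, which yields a deterministic bad instance for each controller.

For any admissible controller, let $v=\Phi\tilde u$ on $[1,T]$ and $v=0$ elsewhere. This signal is bounded, $v_t$ is determined at time $t$, and $y-y^0=Nv$ on $[1,T]$. We use three facts.

- **(F1)** The offsets $M_t^{*[0]}=(Qv^*)_t$ realize any deterministic signal $v^*$, since $\Phi Q=I$. Their amplitude and path length are at most $\|Q\|_1$ times those of $v^*$.
- **(F2)** Let $g$ be bounded and supported in $[1,T/2]$, and put $\xi_t=\sum_jL_j^\top g_{t-j}$. By (5), for some constant $\rho<1$, controllers and comparators satisfy
$$\sum_{t=1}^T\langle\xi_t,y_t-y_t^0\rangle=\sum_t\langle g_t,v_t\rangle+\mathcal O(\rho^{T/2}).$$
- **(F3)** Independent uniform signs satisfy Khintchine's inequality $\mathbb E|\epsilon_1+\dots+\epsilon_n|\ge\sqrt{n/2}$.

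Below, $a\in(0,1]$ is a sufficiently small constant. We also multiply the costs by a small constant when Assumption III.1 requires it.

**Proposition III.3.** If $W\le\nu$, then $\mathfrak R\gtrsim\sqrt{TP}$. The same lower bound holds for every fixed disturbance law.

*Proof.* We embed the block construction of [19]. Take $I=\min\{\lfloor P\rfloor,\lfloor T/2\rfloor\}$ consecutive blocks of length $n=\lfloor T/(2I)\rfloor$, starting at time $1$. On them, set $g_t=\epsilon_t\mathbf e_r$ with independent uniform signs. Let $c_t(y)=\langle\xi_t,y\rangle$, as in (F2). The contribution of $y^0$ cancels in the regret.

By Lemma III.3, $c_t$ depends only on $\epsilon_s$ with $s\le t-\nu$. Since $W\le\nu$, the signal $v_t$ is independent of $\epsilon_t$. Hence $\mathbb E\sum_t\langle g_t,v_t\rangle=0$.

On each block, let $v_t^*=\pm a\mathbf e_r$, with sign opposite to that block's sum of signs. By (F1), this defines a comparator with $P_T\le P$. By (F2) and (F3), the expected regret is at least
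$$aI\sqrt{n/2}-\mathcal O(\rho^{T/2})\gtrsim\sqrt{TP}. \qquad ∎$$

Above the threshold, we need a quantity that costs can make expensive to change, but that a comparator can hold at a nonzero value for free. Every plant with varying range has one.

**Lemma III.4.** Suppose that the range varies. There are a real vector $h$, real periodic sequences $\psi_t$ (scalar) and $z_t$ (vector), and linear functionals $s_t(v)$ of $v_{t-\nu:t}$ with periodic coefficients, such that
$$s_t(v)-s_{t-1}(v)=z_t^\top(Nv)_t\quad\text{for all }v, \tag{9}$$
and the periodic signal $\bar v=\Phi h\psi$ satisfies $s_t(\bar v)=1$ for all $t$.

*Proof.* *Step 1: a frequency.* We find an odd prime $p$ and a primitive $p$th root of unity $\zeta$ with two properties:

1. $\operatorname{range}G'(\zeta)\not\subseteq\Gamma(\zeta)$.
2. Among the $p$th roots of unity, only $\zeta$ and possibly $\bar\zeta$ have range $\Gamma(\zeta)$.

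Since the range varies, some ratio $\varphi=m_1/m_2$ of maximal minors of $N$ is nonconstant. Let $n$ bound their degrees. If $m_2(\zeta)\ne0$, then $\Gamma(\omega)=\Gamma(\zeta)$ implies $\varphi(\omega)=\varphi(\zeta)$. For all large $p$, we therefore have $m_2(\zeta)\ne0$, $\varphi'(\zeta)\ne0$ and $\Gamma(\zeta)\ne\Gamma(1)$.

If property 1 failed, then $N'(\zeta)=N(\zeta)X$ for some $X$. Jacobi's formula would give $m_i'(\zeta)=m_i(\zeta)\operatorname{tr}X$, and hence $\varphi'(\zeta)=0$. So property 1 holds.

Let $\mathbb K$ be the field generated by the coefficients of $m_1$ and $m_2$. Its algebraic elements form a number field, which has finitely many subfields. The cyclotomic fields of distinct primes intersect only in $\mathbb Q$. Thus, for large $p$, we have $\mathbb K\cap\mathbb Q(\zeta)=\mathbb Q$, and the Galois group of $\mathbb K(\zeta)/\mathbb K$ is $(\mathbb Z/p)^\times$.

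The set $\{j\in(\mathbb Z/p)^\times:\varphi(\zeta^j)=\varphi(\zeta)\}$ is the stabilizer of $\varphi(\zeta)$ in this group. Its order divides $p-1$ and is at most $n$. By Dirichlet's theorem, we may choose a large $p\equiv-1\pmod{n!}$. The order then also divides $p+1$, so it divides $2$. The stabilizer is contained in $\{\pm1\}$, which proves property 2.

*Step 2: the functionals.* Let $\mathcal Z$ be the real space of $p$-periodic sequences with $\sum_jN_j^\top z_{t+j}=0$ for all $t$. For $z$ in $\mathcal Z$ or its complexification, define
$$s_t(v)=\sum_{i=0}^\nu\sum_{j=0}^iz_{t-i+j}^\top N_jv_{t-i}.$$
Comparing coefficients verifies (9).

Take $z_t=\zeta^tz_0$ with $z_0^\top G(\zeta)=0$, and take $\psi_t=\omega^{-t}$ with $|\omega|=1$. Then $s_t(\Phi h\psi)=(\zeta/\omega)^t\hat s(\omega)$ for a continuous function $\hat s$. By (9),
$$(1-\omega/\zeta)\hat s(\omega)=z_0^\top G(\omega)h,\qquad \hat s(\zeta)=-\zeta z_0^\top G'(\zeta)h. \tag{10}$$

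*Step 3: real solutions.* Suppose first that $\Gamma(\bar\zeta)\ne\Gamma(\zeta)$. By Step 1 and (10), we can choose $z_0$ and then a real $h$, each outside finitely many proper subspaces, so that $\hat s(\omega)\ne0$ at every $p$th root of unity.

The linear map $\psi\mapsto(s_t(\Phi h\psi))_t$ on $p$-periodic sequences then permutes the Fourier basis up to nonzero factors. It is therefore invertible. Its determinant is a polynomial in $z$ that is nonzero on the complexification of $\mathcal Z$, so it is nonzero at some real $z\in\mathcal Z$. For this $z$, solve $s_t\equiv1$ for a real $\psi$.

Suppose instead that $\Gamma(\bar\zeta)=\Gamma(\zeta)$. This space is closed under conjugation, so we can choose real $z_0$ and $h$ with $\hat s(\zeta)\ne0$. Equation (10) gives $\hat s(\bar\zeta)=0$. For $\psi_t=\operatorname{Re}\zeta^{-t}$, we get $s_t\equiv\hat s(\zeta)/2$. Replace $z_t$ by $\operatorname{Re}\big(2\zeta^tz_0/\hat s(\zeta)\big)$. ∎

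**Proposition III.4.** If the range varies and $W>\nu$, then $\mathfrak R\gtrsim T\varepsilon^{(1+\alpha)/2}$.

*Proof.* Use Lemma III.4, rescaling $h$ and $\psi$ so that $|\psi_t|\le1$. Take $w_t=\bar w\psi_{t+1}\mathbf e_1$ for $t\ge1$, and put
$$J=\lfloor T/(6W)\rfloor,\qquad I=\min\{\lfloor P\rfloor,J\},\qquad q=\lfloor J/I\rfloor.$$
Form $I$ groups of $q$ consecutive phases. Phase $j$ has length $3W$, ends at $t_j=3Wj$, and has an independent uniform sign $\epsilon_j$. Set $\delta=a/\sqrt{8q}$ and $b=(\delta/(2W))^\alpha$.

In the last $2W$ steps of each phase, charge $|z_t^\top(y-y_t^0)|^{1+\alpha}$. Add the linear costs of (F2) that represent $b\sum_j\epsilon_js_{t_j}(v)$. By (9), up to $\mathcal O(\rho^{T/2})$, the total cost is
$$\sum_j\Big[\sum_{t=t_j-2W+1}^{t_j}|s_t(v)-s_{t-1}(v)|^{1+\alpha}+b\epsilon_js_{t_j}(v)\Big]. \tag{11}$$

*The controller.* No cost before time $t_j-\nu$ depends on $\epsilon_j$. Hence $s_{t_j-2W}(v)$ is independent of $\epsilon_j$. Jensen's inequality bounds the expected cost of phase $j$ from below by
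$$\inf_{x\in\mathbb R}\big\{(2W)^{-\alpha}|x|^{1+\alpha}-b|x|\big\}\ge-b\delta.$$
The expected value of (11) is thus at least $-abI\sqrt{q/8}$.

*The comparator.* On each group, let $\sigma_t\in\{\pm1\}$ be opposite in sign to the group's sum of signs. Keep it constant after the last group, and reset $\sigma_t=0$ for $t\le1$. We realize $v_t^*=a\sigma_t\bar v_t$.

The block $M_t^{*[1]}=a\sigma_th\mathbf e_1^\top/\bar w$ produces the input $a\sigma_t\psi_th$. The part of $v_t^*$ still missing is
$$a\sum_j\Phi_jh\,\psi_{t-j}(\sigma_t-\sigma_{t-j}).$$
Its norm is $\mathcal O(a)$, and the sum of its norms over $t$ is $\mathcal O(aI)$. Supply it through the offsets, using (F1). For small $a$, this gives a comparator with $P_T\le P$.

Sign changes affect only the first $W$ steps of a phase. All increments in (11) therefore vanish for the comparator, and $s_{t_j}(v^*)=a\sigma_{t_j}$. By (F3), its expected value of (11) is at most $-abI\sqrt{q/2}$.

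Since $q\asymp T/(WI)$, the difference between the two expected values is at least
$$abI\sqrt{q/8}\asymp Iq^{(1-\alpha)/2}W^{-\alpha}\asymp T\Big(\frac I{TW}\Big)^{(1+\alpha)/2}\asymp T\varepsilon^{(1+\alpha)/2}.$$
This is $\gtrsim1/T$, so it dominates the exponentially small error. ∎

**Proposition III.5.** If the range is fixed and $\alpha=1$, then $\mathfrak R\gtrsim P\tau_W^2$.

*Proof.* Take $w=0$, $n=\lfloor T/4\rfloor$ and $I=\min\{\lfloor P\rfloor,n\}$. For $n<s\le n+I$, let $y_s^{\rm ref}=aE\epsilon_s$, with independent uniform $\epsilon_s\in\{\pm1\}^r$. Set $y_s^{\rm ref}=0$ at all other times. Use the costs $c_t(y)=\|y-y_t^{\rm ref}\|^2$.

For $t\in\mathbb Z$, put $\hat v_t=\sum_jL_jy_{t+j}^{\rm ref}$. Then $N\hat v=y^{\rm ref}$, $\|\hat v_t\|=\mathcal O(a)$ and $\sum_t\|\hat v_t\|=\mathcal O(aI)$. By (F1), the restriction of $\hat v$ to $t\ge1$ is realized by a comparator with $P_T\le P$. Its only error comes from omitting the times $t\le0$, so its cost is $\mathcal O(\tau_n^2)$.

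The controller's $v_t$ is independent of the signs $\epsilon_s$ with $s\ge t+W$. Conditioning on the other signs and summing the variances gives
$$\mathbb E\sum_{t=-\infty}^{2n}\|v_t-\hat v_t\|^2\ge a^2I\sum_{j\ge W}\|L_j\|_F^2\gtrsim P\tau_W^2.$$
On the other hand, (5) gives $v_t-\hat v_t=\sum_jL_j(Nv-y^{\rm ref})_{t+j}$. At most $\nu$ terms of $Nv-y^{\rm ref}$ after time $T$ are nonzero, and they are bounded. Young's inequality therefore yields
$$\sum_{t=-\infty}^{2n}\|v_t-\hat v_t\|^2\le2\|L\|_1^2\sum_{t=1}^Tc_t(y_t)+\mathcal O(\tau_n^2).$$
The expected regret is at least $cP\tau_W^2-\mathcal O(\tau_n^2)$ for some $c>0$. By Lemma III.3, the second term is either zero or $o(\tau_W^2)$, uniformly for $W\le T/8$. ∎

These results combine into the main theorem.

**Theorem III.2.** Let Assumptions III.1 and III.2 hold, and let $\bar u$ be a sufficiently large constant. For all large $T$, all $1\le P\le T$ and all $1\le W\le T/8$:

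1. If $W\le\nu$, then
$$\mathfrak R(T,P,W)\asymp\sqrt{TP}.$$
2. If $W>\nu$ and the range varies, then
$$\mathfrak R(T,P,W)\asymp T\min\Big\{\frac P{TW},\frac1{W^2}\Big\}^{(1+\alpha)/2}.$$
For smooth costs, this is $\min\{P/W,T/W^2\}$.
3. If $W>\nu$, the range is fixed and $\alpha=1$, then
$$\mathfrak R(T,P,W)\asymp P\tau_W^2.$$
This has order $PW^{2m-2}z_*^{-2W}$ if the plant has a non-minimum-phase zero. Otherwise it vanishes for large $W$.

Parts 1 and 2 remain true if the supremum defining $\mathfrak R$ includes all random disturbances bounded by $\bar w$ with a known law.

*Proof.* Part 1 follows from Propositions III.1(a) and III.3. A varying range forces $\nu\ge1$, so part 2 follows from Propositions III.1(b) and III.4. Both upper bounds hold for every disturbance law.

Part 3 follows from Propositions III.2 and III.5, since Lemma III.3 gives $W\tau_T\lesssim\tau_W^2$ for large $T\ge8W$. All the controllers used keep $\tilde u$ bounded independently of $T$, $P$ and $W$. ∎

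**Corollary III.1 (State–input costs).** Let $y=(x,u)$ and $B\ne0$. Then Assumption III.2 holds, the range varies, and
$$\nu=\min\big\{k:\operatorname{range}A^kB\subseteq\operatorname{range}[B,\dots,A^{k-1}B]\big\}.$$
This is the controllability index, which is at most the state dimension. Hence, for smooth convex costs and bounded i.i.d. disturbances with a known law, every $W>\nu$ gives $DR_T=\mathcal O(P_T/W)$.

*Proof.* Since $[K\ \ I]G=I$, the matrix $G$ has full column rank on the closed unit disk.

Every $(x,u)\in\Gamma(\lambda)$ satisfies $x=\lambda(Ax+Bu)$. Vectors in $\Gamma(1)\cap\Gamma(-1)$ therefore have $x=0$. But $\Gamma(1)$ contains a vector with $x=(I-A_K)^{-1}Bh\ne0$, so the range varies.

The elements of $\mathcal S$ of degree at most $k$ are the trajectories from rest whose inputs $u_0,\dots,u_k$ satisfy $\sum_jA^{k-j}Bu_j=0$. If the stated inclusion holds for $k$, every $u_0$ extends to such a trajectory, so $\nu\le k$. Conversely, the initial inputs of the columns of $N$ form the invertible matrix $Q(0)$. The inclusion therefore holds for $k=\nu$. The regret bound is Theorem III.1. ∎

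**Remark III.2.** Corollary III.1 achieves the guarantee sought in [1] with a different algorithm. It removes the sensitivity hypothesis, strong convexity, the covariance lower bound and the logarithmic factors. If $M_0^*$ is left free, $P_T$ is replaced by $1+P_T$.

**Remark III.3.** The lower bounds use the offset in Definition II.1. Proposition III.4 also selects a worst-case disturbance, so it does not exclude faster decay under a particular noise law. Part 3 of Theorem III.2 is proved only for smooth costs and previewed disturbances.

## IV. Illustrative Examples

For a single-input, single-output plant satisfying Assumption III.2, the set $\mathcal S$ consists of the polynomials that vanish at the zeros of $G$ in the unit disk, with multiplicity. The zero at $\lambda=0$ has multiplicity equal to the relative degree. Therefore
$$\nu=\text{relative degree}+\text{number of non-minimum-phase zeros}.$$

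The table applies Theorem III.2 to four plants with smooth costs. In each case, the regret has order $\sqrt{TP}$ for $W\le\nu$.

| Plant | $\nu$ | Order of minimax regret for $W>\nu$ |
|---|---|---|
| $y_t=2u_{t-1}-u_{t-2}$ | $1$ | $0$ |
| $y_t=u_{t-1}-2u_{t-2}$ | $2$ | $4^{-W}P$ |
| $y_t=(u_{t-1}-2u_{t-2},\ u_t)$ | $2$ | $\min\{P/W,\ T/W^2\}$ |
| $x_{t+1}=x_t+u_t+w_t,\ \ y_t=(x_t,u_t)$ | $1$ | $\min\{P/W,\ T/W^2\}$ |

The first two plants have the same gain at every frequency, but different thresholds. The third shows that letting the cost depend on the input changes exponential decay into polynomial decay.

The fourth is the motor model of [1], up to input scaling. For smooth convex objectives, the current cost and the next one already give regret $\mathcal O(P)$. The current cost alone leaves worst-case regret of order $\sqrt{TP}$.

## V. Conclusion

This paper has determined, up to constants, the minimax dynamic policy regret for known linear plants without unit-circle zeros, with smooth convex costs and previewed disturbances. Predictions improve the order of the regret only when the window exceeds the largest Wiener–Hopf index. Beyond that point, the improvement is polynomial if the range of the frequency response varies, and is governed by the non-minimum-phase zeros if it is fixed. The threshold and the polynomial upper bound also hold for unpreviewed random disturbances with a known law. The exact rate for fixed-range plants under such disturbances is not settled here, nor are the effects of unit-circle zeros, hard constraints and inexact predictions.
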